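\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Prescribed Performance Control of Arbitrarily Ill-Conditioned Euler--Lagrange Systems Under Input Constraints and Sensor Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how narrow a hard velocity funnel can be, relative to the sensor noise, for a fully actuated Euler--Lagrange system with unknown inertia and bounded torques. We assume that the load inside the funnels uses at most a known fraction $\theta<1$ of each actuator, and that the product of the noise level and the rate of change of the inertia is small. A saturated, approximation-free controller with a stack of waypoints then enforces the position and velocity funnels. For fixed $\theta$, the width of the velocity funnel and the initial clearance need only exceed the noise level by a factor $O(\min\{n,\log(2n\kappa)\})$. Here $n$ is the number of joints, $\kappa$ is the condition number of the torque-normalized inertia matrix, and errors are measured in the torque-weighted $\ell_1$ norm. No lower bound on the inertia, bound on $\kappa$, or diagonal dominance is required. For $\kappa\ge n\ge2$ this order is optimal among all deterministic causal velocity controllers, even those that know the inertia. In contrast, for $\theta>1/3$ there are plants on which every memoryless, monotone, joint-by-joint law amplifies the noise exponentially in $n$. We also show that, once the load and inertia bounds hold again after an overload, the proposed controller recovers in finite time with only an additive velocity overshoot.
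\end{abstract}

\section{Introduction}

Manipulators and other multibody systems combine heavy links with very light ones. Their inertia matrices are strongly coupled, often badly conditioned, and dependent on the payload. When such a system must respect a hard error bound with limited actuators and imperfect sensors, it is important to know how much of this structure the designer has to identify.

Classical robust designs use the kinetic energy of the velocity error as a Lyapunov function. With exact measurements, relay laws then give exact tracking whenever the actuators dominate the load \cite{Pyat}. With a boundary layer \cite{SL} or with sensor noise, the same argument gives an error bound proportional to $\sqrt\kappa$, where $\kappa$ is the condition number of the inertia matrix. It gives no usable bound if $\kappa$ is unknown.

Prescribed performance control (PPC) \cite{PPC} and funnel control \cite{IRS} enforce error bounds without such knowledge, but may ask for large inputs. Under saturation, one can relax the funnel \cite{Berger,Ni,Gk} or keep it fixed and impose a feasibility condition \cite{HIR,LT,Dong}. The recent multivariable conditions in \cite{Gk,Dong} compare an acceleration bound with the smallest eigenvalue of the input gain. For an Euler--Lagrange system, they can require up to $\kappa$ times the torque of the load.

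Das and Jagtap \cite{DJ} proposed to enforce hard funnels for unknown Euler--Lagrange systems with a two-stage, memoryless, joint-by-joint saturated law. They also proposed separate strategies for correcting and for containing the error after an overload. Their analysis treats one joint at a time, and their invariance theorem can fail for coupled inertia (Remark~\ref{rem:gap}). This raises the question of what bounded torques and finite sensor precision can guarantee when the coupling is completely unknown.

In this paper, we answer this question up to constants that depend only on the load ratio $\theta<1$. Let $n$ be the number of joints and $\nu$ the noise level, in the normalized coordinates and $\ell_1$ norm of Section~\ref{sec:prob}.
\begin{itemize}
\item[(i)] We add a stack of waypoints to the saturated law. If $\nu$ times the rate of change of the inertia is small, the velocity error stays within $O(\min\{n,\log(2n\kappa)\})\,\nu$ of a planned transient. Both funnels then hold, provided they leave this much room (Theorem~\ref{thm:main}). The bound is uniform over all condition numbers, and the torque condition does not involve the inverse inertia.
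\item[(ii)] If the load and inertia bounds fail temporarily and then hold again, the same controller both contains and corrects the error (Theorem~\ref{thm:rec}).
\item[(iii)] For $\kappa\ge n\ge2$, no deterministic causal velocity controller achieves a better order, even when the inertia is constant and known (Theorem~\ref{thm:lower}).
\item[(iv)] For $\theta>1/3$, every memoryless monotone joint-by-joint law, whatever its gains, amplifies the noise exponentially in $n$ on a suitable plant (Theorem~\ref{thm:whip}).
\end{itemize}
To our knowledge, (i) is the first hard-funnel guarantee for coupled saturated systems whose torque requirement and noise tolerance are both uniform in the conditioning of the inertia.

Several ingredients have precedents. Stage~I and the saturation function are taken from \cite{DJ}. Subtracting a planned transient is familiar from integral sliding modes \cite{US}. The doubling weights in our storage function resemble recursive regularization in optimization \cite{AZ}, and the basis in Lemma~\ref{lem:geo} is chosen as in the Dvoretzky--Rogers lemma \cite{DR}. Related multiscale and dimension effects occur for the last iterate of the subgradient method \cite{Harvey,Beretta}, and exponential backlogs occur in max-weight scheduling \cite{AZh}.

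\section{Preliminaries and Problem Formulation}\label{sec:prob}

\subsection{Notations}
Throughout, $\|\xi\|=\sum_i|\xi_i|$ is the $\ell_1$ norm. For vectors and matrices, $|\cdot|$ is the entrywise absolute value, and $\preceq$, $\prec$ are entrywise inequalities. The all-ones vector is $\one$, and $\ee_1,\dots,\ee_n$ are the unit vectors. For a symmetric positive definite matrix, $\cond(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$.

\subsection{System Definition}
The plant is the fully actuated Euler--Lagrange (EL) system
\begin{equation}\label{eq:EL}
\dot x=v,\qquad M(x)\dot v+V(x,v)+G(x)=\tau+d(t),\qquad x,v\in\R^n,
\end{equation}
with torque limits $|\tau|\preceq\overline\tau$, where $\overline\tau\succ0$. Let $S=\diag(\overline\tau)$. Replacing $x$ by $Sx$, $M$ by $S^{-1}MS^{-1}$, and every torque by $S^{-1}$ times itself preserves the form of \eqref{eq:EL}. We use these coordinates throughout, so the input constraint reads
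\[
|\tau|\preceq\one .
\]
In the original units, $\|v\|=\sum_i\overline\tau_i|v_i|$ is the largest power that the actuators can deliver at velocity $v$.

\begin{assumption}\label{as:plant}
The matrix $M$ is continuously differentiable, symmetric and positive definite. The maps $V$ and $G$ are locally Lipschitz, and $d$ is measurable with $|d|\preceq\overline d$. None of them is available to the controller.
\end{assumption}

\begin{assumption}\label{as:noise}
The controller measures $\hat x=x+\eta_x(t)$ and $\hat v=v+\eta_v(t)$, where $\eta_x$ and $\eta_v$ are continuous and bounded. They may vary arbitrarily fast.
\end{assumption}

\subsection{Problem Statement}
\begin{assumption}\label{as:ref}
The reference $x_{ref}$ is of class $C^1$, with $|\dot x_{ref}|\preceq\overline v_r$.
\end{assumption}

As in \cite{DJ}, performance is specified by the funnels
\[
\rho_x(t)=e^{-\mu_xt}(p_x-q_x)+q_x,\qquad \rho_v(t)=e^{-\mu_vt}(p_v-q_v)+q_v,
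\]
where $0\prec q_x\prec p_x$, $0\prec q_v\prec p_v$, and $\mu_x,\mu_v$ are nonnegative diagonal matrices.

\begin{problem}\label{prob}
Design a velocity reference $v_r(t,x)$ and a model-free causal law with $|\tau|\preceq\one$ such that $e_x=x-x_{ref}$ and $e_v=v-v_r(t,x)$ satisfy
\begin{equation}\label{eq:fun}
|e_x(t)|\prec\rho_x(t),\qquad |e_v(t)|\prec\rho_v(t)
\end{equation}
for all $t\ge0$, under conditions that involve no bound on $M^{-1}$ or $\cond(M)$. Determine how much noise the velocity loop can tolerate.
\end{problem}

\section{Controller Design and Theoretical Analysis}

The design has two stages. Stage~I turns the position funnel into a velocity reference. Stage~II tracks this reference and contains the new mechanism.

\subsection{Stage I}
Let $\Psi:\R\to[-1,1]$ be a nondecreasing $C^1$ function with $\Psi(0)=0$ and $\Psi(\xi)=\operatorname{sgn}\xi$ for $|\xi|\ge1$. Following \cite{DJ}, choose $\overline v\succ0$ and set
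\begin{equation}\label{eq:vr}
v_{r,i}(t,x)=-\overline v_i\,\Psi\!\left(\frac{x_i-x_{ref,i}(t)}{\rho_{x,i}(t)}\right).
\end{equation}
The map $v_r(t,\cdot)$ has Lipschitz constant $L=\max\Psi'\cdot\max_i\overline v_i/q_{x,i}$. The \emph{noise level} is a known number $\nu>0$ with $\|\eta_v(t)\|+L\|\eta_x(t)\|\le\nu$ for all $t$. The measured error $\hat e_v=\hat v-v_r(t,\hat x)$ thus satisfies $\|\hat e_v-e_v\|\le\nu$. With exact sensors, $\nu$ is a free design parameter.

\subsection{Stage II}
Fix a load ratio $\theta\in(0,1)$ and let $\delta=1-\theta$ be the torque margin. Let $\kappa\in[1,\infty]$ be an upper bound on the condition number, with $\kappa=\infty$ if none is known. Define
\begin{equation}\label{eq:const}
r=\frac{8\nu}{\delta},\qquad B=\Big\lceil2\log_2\frac{27}{\delta}\Big\rceil,\qquad D=\min\{nB,\ 2+\log_2(n\kappa)\},\qquad \Gamma=\frac{24(D+3)}{\delta}.
\end{equation}
Note that $r\ge8\nu$ and $\Gamma\nu=3r(D+3)$.

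The initial error is removed along the planned transient
\[
b_i(t)=\frac{\rho_{v,i}(t)-\Gamma\nu}{p_{v,i}-\Gamma\nu}\,\hat e_{v,i}(0).
\]
If $\Gamma\nu\one\preceq q_v$ and $|\hat e_v(0)|\preceq p_v-\Gamma\nu\one$, as we will assume, then
\begin{equation}\label{eq:b}
|b|\preceq\rho_v-\Gamma\nu\one,\qquad|\dot b|\preceq|\dot\rho_v|.
\end{equation}
Let $s=e_v-b$ and $\hat s=\hat e_v-b$. Then $\hat s(0)=0$, $\|\hat s-s\|\le\nu$, and
\begin{equation}\label{eq:s}
M\dot s=\tau+w,\qquad w:=d-V-G-M(\dot v_r+\dot b).
\end{equation}
We call $w$ the \emph{load}. The control law is
\begin{equation}\label{eq:tau}
\tau_i=-\Psi\!\left(\frac{n(\hat s_i-c_{k,i})}{\nu}\right),
\end{equation}
where $c_k\in\R^n$ is the top entry of the stack described next.

\subsection{Waypoint Stack}\label{sec:stack}
The controller stores waypoints $c_0,\dots,c_k$, starting from $k=0$ and $c_0=0$. There are two kinds of events.
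\begin{itemize}
\item \textbf{Push.} When $\|\hat s-c_k\|=6r$, store the midpoint $c_{k+1}=(c_k+\hat s)/2$ and increase $k$ by one.
\item \textbf{Pop.} When $k\ge1$ and $\|\hat s-c_k\|=r$, discard $c_k$ and decrease $k$ by one.
\end{itemize}
If the error runs away from its target, the controller picks a nearer target. It returns to the earlier one only after the nearer one has been reached. At an event time, all quantities take their values after the event.

After a push the distance $\|\hat s-c_k\|$ equals $3r$, and after a pop it lies in $[2r,4r]$. Since $\hat s$ is continuous, we always have
\begin{equation}\label{eq:inv}
\|c_i-c_{i-1}\|=3r\quad(1\le i\le k),\qquad\|\hat s-c_k\|\le6r,\qquad\|\hat s-c_k\|\ge r\ \text{ if }k\ge1.
\end{equation}
Between consecutive events $\hat s$ moves by at least $r$, so $s$ moves by at least $r-2\nu>0$. Events therefore cannot accumulate while $\dot s$ is bounded.

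\subsection{Feasibility Condition}
Let $\mathcal F$ be the set of $(t,x,v)$ with $|e_x|\preceq\rho_x(t)$ and $|e_v|\preceq\rho_v(t)$. The derivatives $\dot v_r=\partial_tv_r+(\partial_xv_r)v$ and $\dot M=\sum_iv_i\,\partial_{x_i}M$ are functions on $\mathcal F$.

\subsubsection{Stage I}
We keep the speed condition of \cite{DJ}:
\begin{equation}\label{eq:F1}
\overline v\succeq\mu_x(p_x-q_x)+\overline v_r+p_v.
\end{equation}

\subsubsection{Stage II}
For some $\beta\ge0$, the plant must satisfy
\begin{equation}\label{eq:F2}
|M\dot v_r+V+G|+|M|\,|\dot\rho_v|+\overline d\preceq\theta\one,\qquad\max_{i,j}|\dot M_{ij}|\le\beta,\qquad\cond(M)\le\kappa\qquad\text{on }\mathcal F.
\end{equation}
The first inequality says that the commanded motion and the disturbance use at most the fraction $\theta$ of each actuator. The last is void when $\kappa=\infty$. The noise level must satisfy
\begin{equation}\label{eq:F3}
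\Gamma\nu\one\preceq q_v,\qquad\beta\nu\le(\delta/72)^2.
\end{equation}
The second inequality is equivalent to $81\beta r^2\le\nu$. For $\kappa=\infty$, all these conditions can be checked from upper bounds on $|M|$, $|\dot M|$, $|V+G|$ and $|d|$.

\subsection{Tracking Error Analysis}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:plant}--\ref{as:ref} and conditions \eqref{eq:F1}--\eqref{eq:F3} hold. Suppose that $|e_x(0)|\prec p_x$ and $|\hat e_v(0)|\preceq p_v-\Gamma\nu\one$. Then system \eqref{eq:EL} under the controller \eqref{eq:tau} has a unique solution on $[0,\infty)$, with finitely many events in each bounded interval. For all $t\ge0$,
\begin{itemize}
\item[(i)] Funnel invariance: $|e_x(t)|\prec\rho_x(t)$ and $|e_v(t)|\prec\rho_v(t)$;
\item[(ii)] Bounded input and memory: $|\tau(t)|\preceq\one$ and $k(t)\le D$;
\item[(iii)] Noise amplification: $\|s(t)\|<\Gamma\nu$.
\end{itemize}
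\end{theorem}

The main task is to bound the height of the stack. We use three lemmas. Along a closed-loop solution, write $Q_t(\xi)=\xi^\top M(x(t))\xi$. Call a time interval \emph{admissible} if on it
\[
|w|\preceq\theta\one,\qquad\max_{i,j}|\dot M_{ij}|\le\beta,\qquad\cond(M)\le\kappa,
\]
where $81\beta r^2\le\nu$. On such an interval, $|\xi^\top\dot M\xi|\le\beta\|\xi\|^2$.

For the analysis we attach a noise-free copy $\bar c_i$ to each waypoint. Let $\bar c_0=0$. If $c_i$ was pushed at time $t_i$, set
\[
\bar c_i=\tfrac12\big(\bar c_{i-1}+s(t_i)\big),\qquad y_i=\bar c_i-\bar c_{i-1}=s(t_i)-\bar c_i.
\]
Induction gives $\|\bar c_i-c_i\|\le\nu$. Moreover, $y_i-(c_i-c_{i-1})=\frac12(s-\hat s)(t_i)-\frac12(\bar c_{i-1}-c_{i-1})$, so
\begin{equation}\label{eq:y}
3r-\nu\le\|y_i\|\le3r+\nu.
\end{equation}

The first lemma gives a family of storage functions that decrease through any number of nested pushes and pops.

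\begin{lemma}\label{lem:W}
Let $j\ge1$ and $\|a\|\le\nu$. On an admissible interval $[t',t'']$ throughout which $k=k(t)\ge j$, the function
\[
W_{j,a}(t)=2^{k-j}Q_t\big(s-\bar c_k-2^{j-k}a\big)+\sum_{i=j+1}^k2^{i-j}Q_t\big(y_i-2^{j-i}a\big)
\]
satisfies $W_{j,a}(t'')\le W_{j,a}(t')-\nu(t''-t')$.
\end{lemma}

\begin{proof}
Let $u=\hat s-c_k$ and $z=s-\bar c_k-2^{j-k}a$, so that $\|z-u\|\le3\nu$.

\textbf{Case I: between events.} By \eqref{eq:tau}, $u_i\tau_i=-|u_i|$ if $|u_i|\ge\nu/n$, and $u_i\tau_i\le0$ otherwise. Hence
\begin{equation}\label{eq:diss}
u^\top\tau\le-\|u\|+\nu.
\end{equation}
Using $u^\top w\le\theta\|u\|$, $|\tau+w|\preceq2\cdot\one$ and $\|u\|\ge r$, we obtain
\[
z^\top M\dot s=z^\top(\tau+w)\le-\delta r+\nu+6\nu=-\nu.
\]
By \eqref{eq:inv} and \eqref{eq:y}, $\|z\|\le7r$ and $\|y_i-2^{j-i}a\|\le4r$. Also $\sum_{i=j+1}^k2^{i-j}\le2\cdot2^{k-j}$. Therefore, almost everywhere,
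\[
\dot W_{j,a}\le2^{k-j}\big(-2\nu+49\beta r^2+32\beta r^2\big)\le-\nu.
\]

\textbf{Case II: a push from $k$ to $k+1$.} Let $\zeta=y_{k+1}-2^{j-k-1}a$. Just before the push $z=2\zeta$, so the first term of $W_{j,a}$ equals $2^{k+2-j}Q_t(\zeta)$. The push replaces it by two terms, each equal to $2^{k+1-j}Q_t(\zeta)$. Thus $W_{j,a}$ does not change.

\textbf{Case III: a pop from $k>j$ to $k-1$.} Let $\zeta=y_k-2^{j-k}a$, and evaluate $z$ just before the pop. The terms $2^{k-j}\big(Q_t(z)+Q_t(\zeta)\big)$ are replaced by $2^{k-1-j}Q_t(z+\zeta)$. By the parallelogram law, $W_{j,a}$ does not increase.
\end{proof}

The second lemma is geometric. Its conclusion does not depend on the quadratic form, and this is what removes the condition number.

\begin{lemma}\label{lem:geo}
Let $Q$ be any positive definite quadratic form on $\R^n$. Given $R_0,\dots,R_{n-1}\ge0$, define $A_0=0$ and $A_{j+1}=2A_j+R_j$. Let $z_0,\dots,z_n\in\R^n$ satisfy, for each $j<n$, both $\|z_j\|\le R_j$ and
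\begin{equation}\label{eq:fejer}
\min_{\lambda\in\R}Q(z_l-\lambda a)\le Q(z_j-a)\qquad\text{for all }l>j\text{ and }\|a\|\le A_j.
\end{equation}
Then $\|z_n\|\le A_n$.
\end{lemma}

\begin{proof}
Orthogonality refers to the inner product of $Q$. Choose $h_1,\dots,h_n$ successively, so that $h_{j+1}$ maximizes $Q$ among the vectors with $\|h\|=1$ that are orthogonal to $h_1,\dots,h_j$. Let $P_j$ be the orthogonal projection onto the span of $h_1,\dots,h_j$. We show by induction on $j$ that
\[
\|P_jz_l\|\le A_j\qquad\text{for all }l\ge j.
\]
The case $j=0$ is trivial, and the case $j=n$ is the claim.

Assume the statement for some $j<n$, and let $a=P_jz_j$. Then $\|a\|\le A_j$, and $z_j-a$ is orthogonal to $h_1,\dots,h_j$. By the choice of $h_{j+1}$,
\[
Q(z_j-a)\le Q(h_{j+1})\|z_j-a\|^2\le Q(h_{j+1})(R_j+A_j)^2.
\]
For $l>j$, write $P_{j+1}z_l=P_jz_l+\sigma h_{j+1}$. Since $a$ is orthogonal to $h_{j+1}$, we have $\sigma^2Q(h_{j+1})\le Q(z_l-\lambda a)$ for every $\lambda$. Now \eqref{eq:fejer} gives $|\sigma|\le R_j+A_j$. Hence $\|P_{j+1}z_l\|\le2A_j+R_j=A_{j+1}$.
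\end{proof}

\begin{lemma}\label{lem:depth}
Let $[t_*,T]$ be admissible. At most $D$ of the waypoints on the stack at time $T$ were pushed after $t_*$. If $c_o$ is the highest of the other waypoints, then
\begin{equation}\label{eq:near}
\|s(T)-\bar c_o\|\le\Gamma\nu-2r.
\end{equation}
\end{lemma}

\begin{proof}
Push times increase along the stack, so the waypoints pushed after $t_*$ are $c_{o+1},\dots,c_k$, where $k=k(T)$. Let $N=k-o$.

Fix $o<j<i\le k$ and $\|a\|\le\nu$. The stack has height at least $j$ on $[t_j,T]$, and
\[
W_{j,a}(t_j)=Q_{t_j}(y_j-a)\le Q_T(y_j-a)+16\beta r^2(T-t_j).
\]
Since $16\beta r^2\le\nu$, Lemma~\ref{lem:W} gives $W_{j,a}(T)\le Q_T(y_j-a)$. Keeping one term of $W_{j,a}(T)$, we obtain
\begin{equation}\label{eq:key}
2^{i-j}Q_T\big(y_i-2^{j-i}a\big)\le Q_T(y_j-a).
\end{equation}
Only the inertia matrix at time $T$ appears here.

\textbf{Bound in terms of $\kappa$.} Suppose $N\ge2$. Take $a=0$, $j=o+1$ and $i=k$ in \eqref{eq:key}. We have $\lambda_{\min}\|\xi\|^2/n\le Q_T(\xi)\le\lambda_{\max}\|\xi\|^2$, so \eqref{eq:y} and $r\ge8\nu$ give
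\[
2^{N-1}\le n\kappa\,(25/23)^2\le2n\kappa.
\]
Thus $N\le2+\log_2(n\kappa)$, which also holds for $N\le1$.

\textbf{Bound in terms of $n$.} Suppose $N>nB$. Let $\Lambda=2^{B/2}\ge27/\delta$, and define
\[
z_j=\Lambda^jy_{o+1+jB},\qquad R_j=(3r+\nu)\Lambda^j\qquad(0\le j\le n).
\]
Then $\|z_j\|\le R_j$. Since $3r+\nu=(24/\delta+1)\nu\le(\Lambda-2)\nu$, induction shows that the numbers $A_j$ of Lemma~\ref{lem:geo} satisfy $A_j\le\Lambda^j\nu$. Given $\|a\|\le A_j$ and $l>j$, apply \eqref{eq:key} to the indices $o+1+jB$ and $o+1+lB$ and the vector $\Lambda^{-j}a$. Multiplying by $\Lambda^{2j}$ gives
\[
Q_T(z_l-\Lambda^{j-l}a)\le Q_T(z_j-a).
\]
Lemma~\ref{lem:geo} now yields $\|z_n\|\le\Lambda^n\nu$, that is, $\|y_{o+1+nB}\|\le\nu$. This contradicts \eqref{eq:y}. Hence $N\le D$.

Finally, \eqref{eq:inv} gives $\|s(T)-\bar c_o\|\le2\nu+6r+3rD\le3r(D+3)-2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
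Between events the closed loop is a Carath\'eodory equation that is locally Lipschitz in $(x,v)$. It therefore has a unique maximal solution, defined on some $[0,t_{\max})$. The inequalities \eqref{eq:fun} hold at $t=0$, because $\|\hat e_v(0)-e_v(0)\|\le\nu<\Gamma\nu$. Suppose that they first fail at $t_\times\in(0,t_{\max})$. We rule this out for each funnel, beginning with the inner loop.

\textbf{Stage II: the velocity funnel.} On $[0,t_\times]$ the solution lies in $\mathcal F$. By \eqref{eq:b}, \eqref{eq:s}, \eqref{eq:F2} and \eqref{eq:F3}, this interval is admissible. Lemma~\ref{lem:depth} with $t_*=0$ has $o=0$ and $\bar c_0=0$, so $\|s(t_\times)\|<\Gamma\nu$. By \eqref{eq:b},
\[
|e_v(t_\times)|\preceq|b(t_\times)|+|s(t_\times)|\prec\rho_v(t_\times).
\]

\textbf{Stage I: the position funnel.} It follows that $|e_{x,i}(t_\times)|=\rho_{x,i}(t_\times)$ for some $i$. Whenever $|e_{x,i}|\ge\rho_{x,i}$, we have $v_{r,i}=-\overline v_i\operatorname{sgn}e_{x,i}$, and \eqref{eq:F1} gives
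\begin{equation}\label{eq:pos}
\frac{d}{dt}\big(|e_{x,i}|-\rho_{x,i}\big)\le-\overline v_i+|e_{v,i}|+\overline v_{r,i}+\mu_{x,i}(p_{x,i}-q_{x,i})\le|e_{v,i}|-p_{v,i}.
\end{equation}
The right side is negative at $t_\times$. This is impossible, since $|e_{x,i}|-\rho_{x,i}$ reaches zero from below.

Thus \eqref{eq:fun} holds on $[0,t_{\max})$. If $t_{\max}$ were finite, the state would stay in a compact set and $\dot s$ would be bounded. There would be finitely many events, and the solution could be continued. Hence $t_{\max}=\infty$, and $[0,\infty)$ is admissible. Claims (ii) and (iii) follow from \eqref{eq:tau} and Lemma~\ref{lem:depth}.
\end{proof}

\begin{remark}\label{rem:gap}
The Stage~II law of \cite{DJ} is $\tau_i=-\Psi(e_{v,i}/\rho_{v,i})$. Its feasibility condition measures control authority by a lower bound on $M^{-1}\one$, which accounts only for torques of equal sign. Take $V=G=d=0$ and
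\[
M^{-1}=\alpha\begin{pmatrix}1&2\\2&5\end{pmatrix}.
\]
Then $M^{-1}\one\succeq3\alpha\one$, and the bound on $|\dot v_r|$ over $\mathcal F$ does not depend on $\alpha$. So that condition holds for large $\alpha$. At the corner $e_v=(\rho_{v,1},-\rho_{v,2})$, however, $\tau=(-1,1)$ and $\dot v_1=\alpha$. For large $\alpha$, solutions that start inside the funnel close enough to this corner leave it.
\end{remark}

\begin{remark}
The torque \eqref{eq:tau} is continuous between events and may jump at an event. The time between events depends on the plant and is not bounded below uniformly as the inertia tends to zero.
\end{remark}

\subsection{Containment and Recovery After an Overload}
The controller remains well defined when the load exceeds its bound. The stack then records the path of the error, and the controller retraces it afterwards.

\begin{theorem}\label{thm:rec}
Let Assumptions \ref{as:plant}--\ref{as:ref}, \eqref{eq:F1} and \eqref{eq:F3} hold, and let $|\hat e_v(0)|\preceq p_v-\Gamma\nu\one$. Consider a closed-loop solution on $[0,\infty)$ along which $[t_*,\infty)$ is admissible. The load may exceed the torque limits before $t_*$.
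\begin{itemize}
\item[(i)] Containment: for $t\ge t_*$, the error $s(t)$ is within distance $\Gamma\nu$ of the convex hull of $\{0\}\cup s([0,t_*])$. In particular, $|s_i(t)|\le\max_{[0,t_*]}|s_i|+\Gamma\nu$ for every joint $i$.
\item[(ii)] Recovery: suppose also that $|M_{ij}|\le\overline m$ along the solution for $t\ge t_*$. Then $|e_v(t)|\prec\rho_v(t)$ for all $t\ge t_*+49\,k(t_*)\,\overline m\,r^2/\nu$. After a further finite time, $e_x$ is in its funnel and stays there.
\end{itemize}
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:depth}, $\bar c_o$ is a convex combination of $0$ and values of $s$ on $[0,t_*]$. This proves (i).

If $c_j$ with $j\ge1$ is on top at a time $t'\ge t_*$, then $W_{j,0}(t')<49\overline mr^2$. Since $W_{j,0}\ge0$, Lemma~\ref{lem:W} shows that $c_j$ is popped within time $49\overline mr^2/\nu$. At that moment $c_{j-1}$ is on top. Applying this to $j=k(t_*),\dots,1$, we get $o=0$ from the stated time onward. Then \eqref{eq:b} and \eqref{eq:near} give $|e_v|\preceq\rho_v-2r\one$. By \eqref{eq:pos}, $|e_{x,i}|-\rho_{x,i}$ then decreases at rate at least $2r$ whenever it is nonnegative.
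\end{proof}

\section{Lower Bounds and Comparison Results}

We now compare the proposed controller with all causal controllers and with memoryless ones. The comparison uses the velocity loop with constant inertia:
\begin{equation}\label{eq:test}
M\dot s=\tau+w,\quad s(0)=0,\quad\hat s=s+\eta,\qquad|\tau|\preceq\one,\quad|w|\preceq\theta\one,\quad\|\eta\|\le\nu.
\end{equation}
Here $w$ is measurable, and $\eta$ is continuous with $\eta(0)=0$. This is \eqref{eq:EL} with $V=G=0$, $d=w$ and zero velocity reference. For $\theta>1$, the load $w=\theta\one$ makes $Ms$ unbounded under every input. As before, we take $\theta\in(0,1)$.

A \emph{causal controller} is any map from continuous paths $\hat s$ with $\hat s(0)=0$ to measurable inputs $|\tau|\preceq\one$ such that $\tau|_{[0,t]}$ depends only on $\hat s|_{[0,t]}$. Its \emph{amplification} on $M$ is the supremum of $\|s(t)\|/\nu$ over all loads, noises, closed-loop solutions and times. By Lemma~\ref{lem:depth} with $\beta=0$, the proposed controller has amplification at most $\Gamma$ on every $M$ with $\cond(M)\le\kappa$.

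\subsection{Comparison with Arbitrary Causal Controllers}

\begin{theorem}\label{thm:lower}
For every $n$, $\theta\in(0,1)$ and $\kappa\in[1,\infty]$, there is a matrix $M$ with $\cond(M)\le\kappa$ on which every causal controller has amplification at least
\[
\frac14\min\Big\{n,\ \frac{\theta\ln\kappa}{2\delta}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=1+2\delta/\theta$, and let $N$ be the largest integer with $N\le n$ and $\lambda^{N-1}\le\kappa$. Since $\ln\lambda\le2\delta/\theta$, it suffices to prove the bound $N/4$. Take $M=\diag(m_1,\dots,m_n)$, where $m_j=\lambda^{1-j}$ for $j\le N$ and $m_j=1$ otherwise. We displace the joints one after another, from heavy to light, and hide each displacement in the noise while it builds up.

Let $T_0=0$ and $T_j=T_{j-1}+m_j\nu/(2\theta)$ for $j\le N$. For signs $\sigma_j\in\{-1,1\}$ to be chosen, set $w_j=0$ before $T_{j-1}$ and $w_j=\sigma_j\theta$ afterwards. Set $w_j=0$ for $j>N$. Let $\zeta_j$ be the piecewise linear function on $[0,T_N]$ that equals $\nu/2$ at $T_j$ and $0$ at the other nodes $T_i$. Define
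\[
\tilde s=s-\sum_{j\le N}\sigma_j\zeta_j\ee_j,\qquad\hat s(t)=\tilde s\big(\max\{t-\Delta,0\}\big).
\]
For $\Delta>0$, the closed loop is uniquely determined, step by step, for any causal controller. We have $\|\tilde s-s\|\le\nu/2$, and $\tilde s$ has a Lipschitz constant that does not depend on $\Delta$, the signs or the input. Fix $\Delta$ so small that $\|\hat s-\tilde s\|\le\nu/2$. Then $\eta=\hat s-s$ is an allowed noise.

On $[T_{j-1},T_j]$ we have $\sigma_j\dot\zeta_j=w_j/m_j$, so the sign $\sigma_j$ cancels from the equation for $\tilde s$. Hence $\tilde s$ on $[0,T_j]$ does not depend on $\sigma_j,\dots,\sigma_N$. We can therefore choose the signs successively so that $\sigma_j\tilde s_j(T_j)\ge0$. This gives $\sigma_js_j(T_j)\ge\nu/2$.

After $T_j$ we have $\sigma_j\dot s_j\ge-\delta/m_j$, and the remaining time is
\[
T_N-T_j\le\frac{\nu}{2\theta}\cdot\frac{m_j}{\lambda-1}=\frac{m_j\nu}{4\delta}.
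\]
Thus $|s_j(T_N)|\ge\nu/4$ for all $j\le N$.
\end{proof}

A noisy position sensor does not help. Multiplying $M$ by a small constant compresses this construction in time and leaves the velocity bounds unchanged. The joints then move so little that a position sensor with any fixed positive error level may report a constant value.

\begin{corollary}\label{cor:opt}
Let $\Gamma^*$ be the infimum, over causal controllers, of the worst amplification on matrices with $\cond(M)\le\kappa$. For $\kappa\ge n\ge2$,
\[
\Gamma^*=\Theta\big(\min\{n,\log\kappa\}\big),
\]
with constants that depend only on $\theta$. If also $\theta\ge1/2$ and $\ln\kappa\le\delta n$, then $\Gamma^*=\Theta(\delta^{-1}\log\kappa)$ with absolute constants. The proposed controller attains both orders. They do not change if the controller is allowed to depend on $M$.
\end{corollary}

\begin{proof}
For $\kappa\ge n\ge2$, \eqref{eq:const} gives $\Gamma\le24\delta^{-1}\min\{(B+2)n,\,7\log_2\kappa\}$. Theorem~\ref{thm:lower} gives the matching lower bounds on a single matrix.
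\end{proof}

\subsection{Comparison with Memoryless Saturation Laws}
A \emph{memoryless monotone joint-by-joint law} has the form $\tau_i=-\phi_i(\hat s_i)$, where each $\phi_i:\R\to[-1,1]$ is nondecreasing and locally Lipschitz, with $\phi_i(0)=0$. This class contains the saturation law of \cite{DJ} with a constant funnel and any choice of gains. Let $K=(1+\theta)/(1-\theta)$.

\begin{theorem}\label{thm:whip}
Consider system \eqref{eq:test}.
\begin{itemize}
\item[(i)] Let $\theta>1/3$ and $1<g<K-1$. There is a constant $C=C(\theta,g)$ and, for each $n$, a matrix $M$ with $\cond(M)\le C^n$ on which every memoryless monotone joint-by-joint law has amplification at least $g^{n-1}/2$.
\item[(ii)] For every $\theta\in(0,1)$, the law $\phi_i(\xi)=\Psi(n\xi/\nu)$ has amplification at most $\frac32(K+2)^n$ on every $M$.
\end{itemize}
\end{theorem}

The plant in (i) behaves like a whip. It is a chain of levers with decreasing masses, in which each joint passes its velocity error, magnified, to the next.

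\begin{proof}
(i) Choose $\gamma$ with $g<\gamma<\min\{2g,K-1\}$, and set
\[
\alpha=\frac\gamma g-1\in(0,1),\qquad\omega=2\theta-\gamma\delta,\qquad\chi=\frac{2\gamma(1+\gamma)}{\alpha\omega}.
\]
Since $K-1=2\theta/\delta$, we have $0<\omega<2$, and so $\chi>1$. Let $\ell_0=\gamma\ee_1$ and $\ell_j=\gamma\ee_{j+1}-\ee_j$ for $1\le j<n$. Define
\[
M^{-1}=\sum_{j=0}^{n-1}\chi^j\ell_j\ell_j^\top.
\]
The matrix with columns $\ell_j$ is $\gamma I$ minus a shift, so its singular values lie in $[\gamma-1,\gamma+1]$. Hence $\cond(M)\le\chi^{n-1}(\gamma+1)^2/(\gamma-1)^2\le C^n$. With $J_j=\chi^j\ell_j^\top(\tau+w)$ for $j<n$ and $J_n=0$, the dynamics are
\begin{equation}\label{eq:flow}
\dot s_i=\gamma J_{i-1}-J_i,\qquad|J_j|\le2(1+\gamma)\chi^j.
\end{equation}

\textbf{Step 1: creating a small offset.} Apply $w=\theta\one$. Move $\eta$ linearly to $\eta^*=-\frac\nu2(\ee_1+\one/n)$ and hold it there. If $s$ is unbounded, we are done. Otherwise consider
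\[
H(s)=\sum_i\int_0^{s_i+\eta_i^*}(\phi_i(\xi)-\theta)\,d\xi,\qquad\dot H=-\nabla H^\top M^{-1}\nabla H.
\]
By LaSalle's principle, the solution has a limit point $s^*$ with $\phi_i(s_i^*+\eta_i^*)=\theta$ for all $i$. Let $s_i^\circ>0$ be the smallest solution of $\phi_i=\theta$, and write $u=s-s^\circ$. Then $s^*-s^\circ\succeq-\eta^*$. So at some finite time $u\succ0$ and $u_1>\nu/2$. Since $\dot s$ is bounded, we can return $\eta$ to zero so quickly that these inequalities persist. From now on $\eta=0$.

\textbf{Step 2: passing it along the chain.} Let $Y_j=\sum_{i\ge j}\gamma^{j-i}u_i$. Then $Y_j=u_j+Y_{j+1}/\gamma$, and \eqref{eq:flow} gives $\dot Y_j=\gamma J_{j-1}$. We run phases $j=1,\dots,n-1$, and show inductively that phase $j$ starts with
\begin{equation}\label{eq:ind}
u_i\ge0\ \ (i\ge j),\qquad Y_j\ge g^{j-1}\nu/2.
\end{equation}
Step~1 gives this for $j=1$. In phase $j$, apply $w_j=-\theta$ and $w_i=\theta$ for $i\ne j$, and stop as soon as $u_j=0$. During the phase $\phi_j(s_j)\ge\theta$, so
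\[
J_j=\chi^j\big[(\phi_j(s_j)+\theta)-\gamma(\phi_{j+1}(s_{j+1})-\theta)\big]\ge\omega\chi^j,\qquad\gamma|J_{j-1}|\le\alpha\omega\chi^j\le\alpha J_j.
\]
Thus $\dot u_j\le-(1-\alpha)\omega\chi^j$, and the phase ends in finite time.

The inequalities $u_i\ge0$, $i>j$, persist during the phase. Indeed, for $j<i<n$,
\[
J_i=\chi^i\big[(\phi_i(s_i)-\theta)-\gamma(\phi_{i+1}(s_{i+1})-\theta)\big].
\]
If $u_j,\dots,u_n\ge0$ and $u_i=0$ for some $i>j$, then $J_{i-1}\ge0$ and $J_i\le0$, so $\dot u_i\ge0$. The vector field is locally Lipschitz, so this boundary condition implies invariance.

Finally,
\[
\frac{d}{dt}\Big(Y_j+\frac\alpha\gamma Y_{j+1}\Big)=\gamma J_{j-1}+\alpha J_j\ge0.
\]
The quantity in parentheses is at least $g^{j-1}\nu/2$ at the start of the phase. At the end $u_j=0$, so it equals $(1+\alpha)Y_{j+1}/\gamma=Y_{j+1}/g$. This proves \eqref{eq:ind} for $j+1$. After the last phase, $s_n\ge u_n=Y_n\ge g^{n-1}\nu/2$.

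(ii) Let $Q(\xi)=\xi^\top M\xi$. Inequality \eqref{eq:diss}, applied to $\hat s$, gives $s^\top\tau\le-\|s\|+3\nu$. So for every constant vector $a$,
\begin{equation}\label{eq:static}
\tfrac12\tfrac{d}{dt}Q(s-a)\le-\delta\|s\|+3\nu+(1+\theta)\|a\|.
\end{equation}
Define $A_0=0$, $R_j=KA_j+3\nu/\delta$ and $A_{j+1}=2A_j+R_j$. Since $K+1=2/\delta$, we get $A_n=\frac32\nu\big((K+2)^n-1\big)$. Fix $T$. For $j<n$, let $t_j$ be the last time in $[0,T]$ at which $\|s\|\le R_j$, and let $t_n=T$. These times are nondecreasing. By \eqref{eq:static}, $Q(s-a)$ is nonincreasing on $[t_j,T]$ whenever $\|a\|\le A_j$. Lemma~\ref{lem:geo} with $z_j=s(t_j)$ gives $\|s(T)\|\le A_n$.
\end{proof}

Step~2 uses no noise. From any state with $u\succeq0$, it multiplies the offset $u_1$ by at least $g^{n-1}$. So even with perfect sensors, these laws can magnify the error left by an overload exponentially, whereas the overshoot in Theorem~\ref{thm:rec} is additive. Table~\ref{tab} collects the bounds for $\kappa=\infty$.

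\begin{table}[ht]
\centering
\caption{Best worst-case amplification over all constant inertia matrices.}\label{tab}
\begin{tabular}{lll}
\toprule
Controller class & Lower bound & Upper bound\\
\midrule
Causal, inertia known & $n/4$ & $24(nB+3)/\delta$\\
Causal, inertia unknown & $n/4$ & $24(nB+3)/\delta$ (proposed)\\
Memoryless monotone joint-by-joint, $\theta>1/3$ & $\frac12(K-1)^{n-1}$ & $\frac32(K+2)^n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Optimality is claimed for the velocity loop \eqref{eq:test} in the $\ell_1$ norm. If the noise is instead bounded by $\nu_0$ at each joint, then $\nu=n\nu_0$ gives an error of $O(n^2)\nu_0$ per joint for fixed $\theta$. We do not know the optimal order in that norm. The exponential lower bound carries over, since its error occurs at a single joint.

The constants have not been optimized. For the law in Theorem~\ref{thm:whip}(ii), taking $a=0$ in \eqref{eq:static} gives the classical amplification bound $3\sqrt{n\kappa}/\delta$. The logarithmic bound in \eqref{eq:const} is smaller once $n\kappa$ exceeds about $2.5\times10^4$.
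\end{remark}

\section{Conclusion}
This paper showed that hard funnels can be enforced for an input-constrained Euler--Lagrange system without any information on the conditioning of its inertia. It suffices to have a positive torque margin, a sufficient commanded speed, and a noise level that is small compared with the funnel width, the initial clearance and the reciprocal of the rate of change of the inertia. For a fixed margin and $\kappa\ge n\ge2$, the best noise amplification of the velocity loop has order $\min\{n,\log\kappa\}$, whether or not the inertia is known. A stack of at most $O(n)$ waypoints attains it, while memoryless monotone joint-by-joint laws lose an exponential factor when $\theta>1/3$. The sharp dependence on the margin for $\kappa=\infty$, and the best performance of centralized memoryless laws, remain open.

\end{document}
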